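# UNBIASED NORMAL MIXTURE ESTIMATES FROM A REDUCED FEATURE VECTOR: A SHORT PROOF AND A MISSING HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider a random vector $X$ in $\mathbb R^n$ drawn from a mixture $f=\sum_{i=1}^m\alpha_if_i$ with positive weights. The density $f_i$ is normal, with mean $\mu_i$, positive definite covariance $\Sigma_i$, and second moment $S_i=\Sigma_i+\mu_i\mu_i^T$. Fix a $k\times n$ matrix $B$ of rank $k$, write $p_i$ for the density of $BX$ in class $i$, and put $p=\sum_i\alpha_ip_i$.

Taking the $\alpha_i$ and $p_i$ as known, Guseman, Peters and Swasdee [5] estimate $\mu_i$ and $S_i$ from independent observations $x_1,\dots,x_N$ by

$$
\hat\mu_i=\frac1N\sum_{r=1}^N\frac{p_i(Bx_r)}{p(Bx_r)}\,x_r,\qquad
\hat S_i=\frac1N\sum_{r=1}^N\frac{p_i(Bx_r)}{p(Bx_r)}\,x_rx_r^T. \tag{1}
$$

They bound the bias in terms of the loss $H-H_B$ in Devijver's measure of separation [4], where

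$$
H=\sum_{i=1}^m\alpha_i^2\,E\left\{\frac{f_i(X)^2}{f(X)^2}\right\},\qquad
H_B=\sum_{i=1}^m\alpha_i^2\,E\left\{\frac{p_i(BX)^2}{p(BX)^2}\right\}. \tag{2}
$$

The Bayes probabilities of correct classification before and after the reduction are

$$
PCC=\int\max_i\alpha_if_i(x)\,dx,\qquad PCC_B=\int\max_i\alpha_ip_i(y)\,dy. \tag{3}
$$

The main theorem of [5] asserts that $PCC=PCC_B$ makes $H=H_B$ and the estimators (1) unbiased. **As printed, this is false**, and Section 3 gives counterexamples. The argument in [5] tacitly assumes that the Bayes rule chooses every class somewhere:

$$
R_i=\{x:\alpha_if_i(x)>\alpha_jf_j(x)\text{ for all }j\ne i\}\ \text{ is nonempty for every } i. \tag{4}
$$

We give a short proof under this assumption. The same proof covers every other case in which the assertion is true, because the exact requirement turns out to be that

$$
\text{for each } v \text{ with } Bv=0,\text{ the number } v^T\Sigma_i^{-1}v \text{ is the same for all } i. \tag{5}
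$$

The argument of [5] completes $B$ to a coordinate system and computes the conditional normal laws of the remaining coordinates. It then uses a pointwise identification of the two families of Bayes regions, stated without proof, to compare the conditional covariance matrices and the conditional means. From that argument we keep the idea of comparing second order terms before first order terms. We apply it only to a progression $x+tv$, $t\in\mathbb Z$, where both comparisons are read from one scalar quadratic inequality. No change of coordinates, conditional distribution, matrix inequality or identification of regions is needed, and ties require no separate treatment.

Linear sufficient statistics are characterized in [6], and Redner [7] studies their relation to Bayes sufficiency. Reductions that preserve the normal Bayes assignment are constructed in [3]. Cook and Yin [2] distinguish preserving the Bayes rule from preserving the posterior probabilities. For normal classes, the two resulting minimal subspaces are stated to coincide in [1, Lemma 1]; see also [8]. Example 1 shows that this statement also needs a restriction. I have not examined the proofs in these works, so the comparison of proofs above is with [5]. None of their results is used below.

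**Theorem.** *Suppose that $PCC=PCC_B$.*

*(a) If (4) or (5) holds, then $H=H_B$ and all the estimators $\hat\mu_i,\hat S_i$ are unbiased.*

*(b) If (5) fails, then $H>H_B$ and at least one of these estimators is biased.*

Part (a), the corrected theorem of [5], is proved in Appendix A. Part (b), which shows that no further case can be added, is proved in Appendix B.

## 2. APPLICATIONS

Condition (4) does not involve $B$, so it can be checked once, before any features are selected. It holds, for instance, if $\mu_i\in R_i$ for every $i$. The estimators (1) are then unbiased for every $B$ with $PCC_B=PCC$.

In two familiar settings the statement of [5] needs no amendment. If the classes have a common covariance matrix, then (5) holds for every $B$. If there are two classes with equal weights, then either $f_1=f_2$ and (5) holds, or $f_1-f_2$ takes both signs and (4) holds.

## 3. RESULTS WHEN A CLASS IS NEVER CHOSEN

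In both examples $x=(y,z)\in\mathbb R^2$ and $Bx=y$.

**Example 1.** Take two classes with mean zero and

$$
\alpha_1=\tfrac34,\qquad \alpha_2=\tfrac14,\qquad \Sigma_1=I,\qquad \Sigma_2=\operatorname{diag}(1,\tfrac14).
$$

Then $f_2/f_1=2e^{-3z^2/2}<3$, so $\alpha_1f_1>\alpha_2f_2$ everywhere. Also $p_1=p_2$. Hence $PCC=PCC_B=\frac34$. However, $p_2/p\equiv1$, so

$$
E\{\hat S_2\}=E\{XX^T\}=\operatorname{diag}(1,\tfrac{13}{16})\ne\operatorname{diag}(1,\tfrac14)=S_2 .
$$

Each $f_i(X)/f(X)$ has mean $1$ and is not constant, so $H>\alpha_1^2+\alpha_2^2=H_B$. Both conclusions fail.

**Example 2.** Equal weights, as used in the experiments of [5], do not remove the difficulty. Take four equally likely classes, in each of which $y$ and $z$ are independent normal variables with the following parameters.

| Class | Mean of $y$ | Variance of $y$ | Mean of $z$ | Variance of $z$ |
|---|---|---|---|---|
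| 1 | $1/2$ | $1/4$ | $0$ | $1$ |
| 2 | $-1/2$ | $1/4$ | $0$ | $1$ |
| 3 | $0$ | $2$ | $0$ | $1$ |
| 4 | $0$ | $1$ | $0$ | $9/10$ |

For $|y|\le\frac43$,

$$
\log\frac{\max(p_1,p_2)}{p_4}=\log2-\tfrac12+|y|\left(2-\tfrac32|y|\right)>0.19,
$$

while for $|y|\ge\frac43$,

$$
\log\frac{p_3}{p_4}=\tfrac14y^2-\tfrac12\log2>0.09 .
$$

The factor depending on $z$ favors class 4 by at most $\frac12\log\frac{10}9<0.06$ on the logarithmic scale. Thus class 4 is never chosen, either before or after the reduction. The other classes share their $z$ factor, so

$$
PCC=\tfrac14\int\max(p_1,p_2,p_3)\,dy=PCC_B .
$$

Condition (5) fails for $v=(0,1)^T$, and by part (b) both conclusions fail again.

## APPENDIX A

### PROOF OF PART (a)

As in [5], we show that the posterior probabilities survive the reduction.

**Proposition.** *If $PCC=PCC_B$ and (4) or (5) holds, then*

$$
\frac{p_j(Bx)}{p(Bx)}=\frac{f_j(x)}{f(x)}\qquad\text{for all } x \text{ and } j. \tag{6}
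$$

This gives part (a) at once. Substituting (6) in (2) yields $H=H_B$. Substituting it in (1) yields $E\{\hat\mu_j\}=\int xf_j(x)\,dx=\mu_j$ and $E\{\hat S_j\}=\int xx^Tf_j(x)\,dx=S_j$.

**Proof.** Put $g_j=\alpha_jf_j$, and let $d(x)$ be the least index $i$ that maximizes $\alpha_ip_i(Bx)$. This is the Bayes rule based on $Bx$, so its probability of success, $\int g_{d(x)}(x)\,dx$, equals $PCC_B$. Since $PCC_B=PCC=\int\max_jg_j$, we have $g_{d(x)}(x)=\max_jg_j(x)$ outside a null set $Z$.

Fix $v$ with $Bv=0$, and put $a_j=v^T\Sigma_j^{-1}v$. Call $x$ *good* if $x+tv\notin Z$ for every integer $t$. Only countably many translates of $Z$ are excluded, so the good points are dense. If $x$ is good and $i=d(x)$, then also $d(x+tv)=i$, and therefore, for every $j$,

$$
0\le\log\frac{g_i(x+tv)}{g_j(x+tv)}=\tfrac12(a_j-a_i)t^2+bt+c\qquad\text{for all } t\in\mathbb Z, \tag{7}
$$

where $b$ and $c$ do not depend on $t$.

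The leading coefficient in (7) must be nonnegative, so $a_i\le a_j$ for all $j$. Under (4) this applies to every $i$, because the nonempty open set $R_i$ contains a good point, and $d=i$ at that point. Hence $a_1=\dots=a_m$. Under (5) this equality is given.

Now (7) reads $bt+c\ge0$ for all integers $t$, so $b=0$. Thus all ratios of the class densities, and hence all the functions $f_j/f$, take the same value at $x+v$ as at $x$. This holds for good $x$, and by continuity for all $x$.

Since $v$ was any vector in the kernel of $B$, we can write $f_j(x)=h_j(Bx)f(x)$ with $h_j$ continuous. Integrating over $\{x:Bx\in A\}$ gives $\int_Ap_j=\int_Ah_jp$ for every Borel set $A$. Hence $h_j=p_j/p$. QED.

**Remark.** The derivative of $\log f_i$ in the direction $v$ is $(\mu_i-x)^T\Sigma_i^{-1}v$. Together with the last paragraph of the proof, this shows that (6) holds exactly when $\Sigma_i^{-1}v$ and $\mu_i^T\Sigma_i^{-1}v$ are independent of $i$ for every $v$ in the kernel of $B$. This is the known criterion for sufficiency (compare [1], [6]). Since (6) always implies $PCC=PCC_B$, under (4) or (5) the criterion is also necessary and sufficient for $PCC=PCC_B$.

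## APPENDIX B

### PROOF OF PART (b)

If (6) holds, then $f_i/f_j$ is constant on each line $x+tv$ with $Bv=0$. The coefficient of $t^2$ in its logarithm then vanishes, which is (5). So suppose that (5) fails, and hence that (6) fails.

*Separation.* Put $u_i=f_i(X)/f(X)$ and $w_i=p_i(BX)/p(BX)$. Then $E\{u_iw_i\}=\int p_i^2/p=E\{w_i^2\}$. As observed in [5], it follows that

$$
H-H_B=\sum_i\alpha_i^2\,E\{(u_i-w_i)^2\}.
$$

The two sides of (6) are continuous and $f>0$, so the failure of (6) makes this sum positive.

*Bias.* Put $\tilde f_i(x)=f(x)\,p_i(Bx)/p(Bx)$. This is a positive continuous probability density, and its first and second moments are $E\{\hat\mu_i\}$ and $E\{\hat S_i\}$. Since $\sum_i\alpha_i(f_i-\tilde f_i)=0$, at every $x$ we have

$$
\sum_i\alpha_i(f_i-\tilde f_i)\log\frac{f_i}{\tilde f_i}
=\sum_i\alpha_i(f_i-\tilde f_i)\log\frac{f_i(x)}{p_i(Bx)}. \tag{8}
$$

Suppose that all the estimators were unbiased. Then $f_i$ and $\tilde f_i$ would have the same moments through order two. Each logarithm on the right of (8) is a polynomial of degree at most two, so the right side would integrate to zero. Each term on the left is continuous and nonnegative, and vanishes only where $f_i=\tilde f_i$. We would therefore have $f_i\equiv\tilde f_i$ for all $i$, which is (6), a contradiction. QED.

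## REFERENCES

1. D. T. Boonstra, R. Kim, and D. M. Young, Subspace ordering for maximum response preservation in sufficient dimension reduction, arXiv:2510.27593, 2025.

2. R. D. Cook and X. Yin, Dimension reduction and visualization in discriminant analysis (with discussion), Australian and New Zealand Journal of Statistics, Vol. 43, no. 2, 2001, 147–199.

3. H. P. Decell, Jr., P. L. Odell, and W. A. Coberly, Linear dimension reduction and Bayes classification, Pattern Recognition, Vol. 13, 1981; also NASA CR-151652.

4. P. A. Devijver, On a new class of bounds on Bayes risk in multihypothesis pattern recognition, IEEE Trans. on Computers, Vol. C-23, no. 1, 1974.

5. L. F. Guseman, Jr., B. C. Peters, Jr., and M. Swasdee, Estimating normal mixture parameters from the distribution of a reduced feature vector, Report 11, Department of Mathematics, Texas A&M University, NASA CR-151209, November 1976.

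6. B. C. Peters, Jr., R. Redner, and H. P. Decell, Jr., Characterizations of linear sufficient statistics, Sankhyā, Series A, Vol. 40, 1978; also NASA CR-151551.

7. R. A. Redner, Characterizations of linear sufficient statistics, thesis, University of Houston, 1977.

8. X. Zhang and Q. Mai, Efficient integration of sufficient dimension reduction and prediction in discriminant analysis, Technometrics, Vol. 61, 2019.
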